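# A short proof of the error bound for frequency selection in circuit designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaujal and Thierry select $N$ speeds for a processor by dynamic programming on a grid of step $1/k$. They show that the expected energy cost is then within $p/k$ of the optimum, when the cost of a speed is a convex function with slopes bounded in absolute value by $p$. We prove this bound with a single chain of inequalities, by rounding the speeds while keeping the share of time spent at each of them. The argument needs only a $p$-Lipschitz cost and a probability distribution of the requested speeds. The guarantee for non convex Lipschitz costs follows in three lines.

**keywords:** Energy consumption; frequency selection; dynamic programming; linear interpolation.

## 1 Introduction

A processor that can vary its speed saves energy by running no faster than its deadlines require.

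Much of the literature concerns the use of speeds that are already given: see [8] for a continuum of speeds and [4] for a finite set. The choice of the set itself is studied in [6] for the worst case, and in [3] as the voltage setup problem. In [2], Gaujal and Thierry describe the demand by a probability measure $\mu$ on $[0,1]$ and the cost of each speed by a function $g$. Their main result is that, for a convex $p$-Lipschitz $g$, a dynamic program with $O(k^2N)$ operations finds $N$ speeds whose expected cost is within $p/k$ of the optimum. Its core is the error bound [2, Proposition 1].

For $g(x)=x^2$, the same problem appears in dual quantization [5] and in stochastic quantization [1, 9], where grids are also used. The bound of [9] depends on how the data are spread over the cells. The bound of [1] is of second order in the step, but it nearly doubles the number of levels. We know of no proof for general $g$ other than the one in [2].

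That proof compares the interpolants of $g$ before and after rounding through a third piecewise affine function. It places this function above the rounded interpolant by convexity, estimates its excess at the breakpoints, extends the estimate to the whole interval, and concludes by bracketing the integrals. In this paper the two interpolants are compared directly, at two points that have *the same time ratio* between their neighboring speeds. The third function, the convexity step and the passage from breakpoints to intervals all disappear. One proof then serves for every Lipschitz cost, and the non convex case no longer needs the structural lemma [2, Lemma 1].

The model, the algorithm and the bound are due to [2], as is the idea of rounding to the nearest grid point and losing $p/(2k)$ twice. Moving the points of a convex combination while keeping its coefficients is a standard device: it is how one shows that taking convex hulls does not increase the Hausdorff distance. Rounding the speeds of a fixed schedule is also common, see for instance [7]. Our contribution is the shorter proof. It uses no result from these papers.

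Section 2 sets up the model. Section 3 gives the algorithm and proves the error bound. Section 4 examines the constant and treats non convex costs.

## 2 The model

### 2.1 The measure $\mu$ and the cost $g$

Speeds are scaled to lie in $[0,1]$. The requested speed follows an arbitrary Borel probability measure $\mu$ on $[0,1]$, which may have atoms. Running at speed $x$ costs $g(x)$ per unit of time, and changing speed is free. Our only assumption on $g$ is that it is $p$-Lipschitz:

$$|g(x)-g(y)|\le p\,|x-y|\qquad\text{for all }x,y\in[0,1].$$

This covers both settings of [2]. The first is a convex $g$ for which $p=\max(|g'_+(0)|,|g'_-(1)|)$ is finite.¹ The second is a continuous $g$ whose one-sided derivatives are bounded in absolute value by $p$.

¹ The absolute values are left out in [2]. This makes no difference when $g$ is non decreasing. In general they are needed: $g(x)=(1-x)^2$ would otherwise give $p=0$.

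### 2.2 Statement of the problem

Fix $N\ge1$. A *selection* is a sequence $F=(f_1,\dots,f_N)$ with

$$0=f_0\le f_1\le\dots\le f_N\le f_{N+1}=1 .$$

Repetitions are allowed, and the speeds $0$ and $1$ are always available. A request between $f_i$ and $f_{i+1}$ is served by spending a fraction $\alpha\in[0,1]$ of the time at $f_i$ and the rest at $f_{i+1}$. Its cost is given by the linear interpolant $h_F$ of $g$:

$$h_F\big(\alpha f_i+(1-\alpha)f_{i+1}\big)=\alpha\, g(f_i)+(1-\alpha)\,g(f_{i+1}).\tag{1}$$

This identity also holds when $f_i=f_{i+1}$. The function $h_F$ is continuous and piecewise affine, and each of its slopes is the slope of a chord of $g$. Hence **$h_F$ is $p$-Lipschitz**.

The problem is to minimize the expected cost. We write

$$H(F)=\int_{[0,1]}h_F\,d\mu,\qquad S^*=\inf_F H(F).$$

When $g$ is convex, the two neighboring speeds are the cheapest way to serve a request. For other costs a better policy may exist, and Section 4.2 takes it into account.

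## 3 Solution by dynamic programming

We first recall the algorithm of [2], with its justification. For an integer $k\ge1$, let $G_k=\{0,1/k,\dots,1\}$, and let $S_k^*$ be the minimum of $H$ over the selections with all speeds in $G_k$. The input consists of the values on $G_k$ of $g$ and of

$$m_0(y)=\mu([0,y]),\qquad m_1(y)=\int_{[0,y]}t\,d\mu(t).$$

For $x<y$, the integral over $(x,y]$ of the chord of $g$ between $x$ and $y$ is

$$\sigma(x,y)=\frac{y\,g(x)-x\,g(y)}{y-x}\big(m_0(y)-m_0(x)\big)+\frac{g(y)-g(x)}{y-x}\big(m_1(y)-m_1(x)\big).$$

It takes $O(1)$ arithmetic operations to evaluate. With $\sigma(x,x)=0$, we have

$$H(F)=g(0)\,m_0(0)+\sum_{i=0}^N\sigma(f_i,f_{i+1}).$$

For $x\in G_k$, let $V_n(x)$ be the minimum of $\sigma(x,z_1)+\sigma(z_1,z_2)+\dots+\sigma(z_n,1)$ over $x\le z_1\le\dots\le z_n$ in $G_k$. Fixing $z_1$ first gives

$$V_0(x)=\sigma(x,1),\qquad V_n(x)=\min_{z\in G_k,\ z\ge x}\big(\sigma(x,z)+V_{n-1}(z)\big).$$

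Thus $S_k^*=g(0)\,m_0(0)+V_N(0)$, and the algorithm of Figure 1 returns a selection $F^*$ on the grid with $H(F^*)=S_k^*$.

```
for x in G_k do  V[0,x] := σ(x,1)
for n from 1 to N do
    for x in G_k do
        V[n,x] := min of σ(x,z) + V[n-1,z] over z in G_k, z ≥ x
f[0] := 0
for j from 1 to N do
    f[j] := a point z in G_k, z ≥ f[j-1], minimizing σ(f[j-1],z) + V[N-j,z]
return (f[1], ..., f[N])
```

**Fig. 1.** Computation of an optimal selection on the grid $G_k$.

The table has $O(kN)$ entries and each takes $O(k)$ operations, for a total of $O(k^2N)$. One may instead keep only two rows and recompute $V_{N-j}$ for each $j$. This takes $O(k^2N^2)$ operations and $O(k)$ working memory.

### 3.1 Choosing $k$

It remains to bound the loss caused by the grid.

**Proposition 1.** *Let $g$ be $p$-Lipschitz and let $\mu$ be a probability measure on $[0,1]$. For all $N,k\ge1$,*

$$0\le S_k^*-S^*\le p/k .$$

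*In particular, $0\le S_k^*-S^*\le\varepsilon$ whenever $k>p/\varepsilon$.*

*Proof.* The first inequality holds because $S_k^*$ is a minimum over fewer selections.

Take any selection $F$ and round its speeds: $f_i'=\lfloor kf_i+\frac12\rfloor/k$. Rounding preserves order and fixes $0$ and $1$, so $F'$ is a selection on the grid, and $|f_i'-f_i|\le\frac1{2k}$.

Write any $x\in[0,1]$ as $x=\alpha f_i+(1-\alpha)f_{i+1}$ with $\alpha\in[0,1]$, and put $x'=\alpha f_i'+(1-\alpha)f_{i+1}'$, with the same $\alpha$. Then $|x'-x|\le\frac1{2k}$. Since $h_{F'}$ and $g$ are $p$-Lipschitz, (1) gives

$$h_{F'}(x)\ \le\ h_{F'}(x')+\frac p{2k}\ =\ \alpha\,g(f_i')+(1-\alpha)\,g(f_{i+1}')+\frac p{2k}\ \le\ h_F(x)+\frac pk .$$

Integrating, $S_k^*\le H(F')\le H(F)+p/k$. Take the infimum over $F$. ∎

With $k=\lfloor p/\varepsilon\rfloor+1$, the algorithm therefore finds $N$ speeds whose cost is within $\varepsilon$ of the optimum, in $O(N(1+p/\varepsilon)^2)$ operations. The grid does not depend on $N$ or on $\mu$. This is the main result of [2].

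Note that the displayed chain applies to any two selections, with $\max_i|f_i-f_i'|$ in place of $\frac1{2k}$. It gives $|H(F)-H(F')|\le2p\max_i|f_i-f'_i|$. So $H$ is continuous on the compact set of selections and $S^*$ is attained. By Proposition 1, every limit point of the outputs as $k\to\infty$ is then an optimal selection.

## 4 Two extensions

### 4.1 The constant in the bound

Suppose that all chords of $g$ have slopes in $[a,b]$. Subtracting $\frac{a+b}2x$ from $g(x)$ changes $H(F)$ by a constant that does not depend on $F$, and it leaves a $\frac{b-a}2$-Lipschitz function. Proposition 1 then gives

$$S_k^*-S^*\le\frac{b-a}{2k}.$$

For a non decreasing $p$-Lipschitz cost, the error is thus at most $p/(2k)$.

In general the constant of Proposition 1 cannot be lowered, even for convex costs. Take $N=1$, $k$ odd, $g(x)=p\,|x-\frac12|$, and let $\mu$ be the unit mass at $\frac12$. A speed at distance $t$ from $\frac12$ gives $H=2pt/(1+2t)$, which increases with $t$. The nearest grid points have $t=\frac1{2k}$. Hence $S^*=0$ and $S_k^*=p/(k+1)$.

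### 4.2 Non convex costs

When $g$ is not convex, it may be cheaper to mix two speeds that are not neighbors. The least cost of serving $x$ is then $c_F(x)$, where $c_F$ is the lower convex hull of the points $(f_i,g(f_i))$, $0\le i\le N+1$. The objective becomes

$$H_c(F)=\int_{[0,1]} c_F\,d\mu .$$

The hull lies below every chord, so $c_F\le h_F$. As observed in [2], the hull is also an interpolant. Indeed, let $F^\circ$ be the selection made of the speeds in $(0,1)$ that give vertices of the hull, padded with zeros to length $N$. Then $c_F=h_{F^\circ}$. Therefore

$$H_c(F)\le H(F)\qquad\text{and}\qquad H_c(F)=H(F^\circ).\tag{2}$$

**Proposition 2.** *Let $g$ be $p$-Lipschitz, let $\mu$ be a probability measure on $[0,1]$, and let $F^*$ be the output of the algorithm. Then $F^*$ minimizes $H_c$ among the selections on $G_k$, and $H_c(F^*)\le H_c(F)+p/k$ for every selection $F$.*

*Proof.* By (2), $H_c(F^*)\le H(F^*)=S_k^*$. If $F$ is on the grid then so is $F^\circ$, and $S_k^*\le H(F^\circ)=H_c(F)$. For arbitrary $F$, Proposition 1 gives $S_k^*\le H(F^\circ)+p/k=H_c(F)+p/k$. ∎

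In [2], optimality on the grid is derived from a lemma stating that $h_{F^*}=c_{F^*}$. Taking $F=F^*$ in the proof above shows that this equality holds $\mu$-almost everywhere. For an arbitrary minimizer it can fail elsewhere, since every selection is optimal when $\mu$ is the unit mass at $0$. If equality everywhere is wanted, it suffices to replace $F^*$ by $(F^*)^\circ$, which is again optimal on the grid by (2).

## 5 Conclusion

If the speeds are rounded and their time ratios are kept, the delivered speed moves by at most $1/(2k)$ and the cost by at most $p/(2k)$. Restoring the requested speed costs at most another $p/(2k)$. This observation proves the guarantee of Gaujal and Thierry for every $p$-Lipschitz cost, convex or not, and every probability distribution of the demand.
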